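\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathtt{Ball}}
\newcommand{\Binit}{\mathtt{Ball}_{\mathrm{init}}}
\newcommand{\Reg}{\mathrm{Regret}_T}

\begin{document}
\title{A Short Proof of Sample-efficient Safe Learning
with Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Sample-efficient Safe Learning}
\institute{}
\maketitle

\begin{abstract}
A controller that learns its dynamics online has to explore without leaving a
safe set. For nonlinear systems with Gaussian noise, Luo, Sun and Kapoor showed
that optimistic planning under control barrier function (CBF) constraints is
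approximately safe and has regret
$\widetilde{\mathcal O}(H\sqrt{Hr(r+n+H)T})$ over $T$ episodes of length $H$,
with $r$ features and $n$ state coordinates. Their proof imports the analysis of
the LC$^3$ algorithm. In this paper, we give a short proof from first
principles. Its main step compares the likelihood ratio of the optimistic model
with that of its mirror image in the true model. One application of the
arithmetic--geometric mean (AM--GM) inequality then replaces the stopping-time
martingale and the chi-squared estimates of the earlier analysis. For the same
algorithm, the argument gives the sharper bound
$\widetilde{\mathcal O}(H\sqrt{r(r+n)T})$. Two examples show where the original
statement has to be made precise.
\keywords{Safe reinforcement learning \and Regret analysis \and
Control barrier functions.}
\end{abstract}

\section{Introduction}

Learning to control a physical system requires trying actions whose effects are
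uncertain, while safety requires avoiding them. Control barrier functions
\cite{ames,agrawal} address the second need by reducing invariance of a set to a
constraint on each input. Optimism in the face of uncertainty \cite{dani,abbasi}
addresses the first. Luo, Sun and Kapoor \cite{luo} combined the two, and their
main result \cite[Theorem~2]{luo} bounds both the regret and the violation of
safety.

The safety half of that result is a short induction. The regret half is referred
to the analysis of LC$^3$ by Kakade et al.\ \cite{kakade}, and the difficulty
lies there. Its core is a ``self-bounding'' simulation lemma, which compares two
models one time step at a time. That lemma needs a stopping-time martingale to
handle unbounded costs, and a chi-squared estimate for each Gaussian transition.
Wagenmaker et al.\ \cite{wagenmaker} adapt the same proof to obtain a
high-probability bound. Chen et al.\ \cite{chen} treat this class of systems
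within a general theory of function approximation.

Another approach compares the laws of entire trajectories. For bounded costs one
can use Pinsker's inequality. This yields the untruncated sum of squared model
errors, however, whereas the usual determinant potential controls only a
truncated sum. The Hellinger distance is better suited, and its use for changing
measure is standard \cite{foster21}. It can be controlled through the Hellinger
process \cite{kabanov,dzhaparidze} or through an approximate chain rule
\cite{jayram,foster24}, but these are substantial results themselves. Wang et
al.\ \cite{wang} use Hellinger and variance estimates to obtain nearly
horizon-free bounds for a maximum-likelihood algorithm with bounded returns.

We observe that Gaussian dynamics need none of these tools. Let $Z_+$ and $Z_-$
be the trajectory likelihood ratios of a model $W$ and of its reflection
$2W^\star-W$, relative to the true model $W^\star$. Both have mean one, and the
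noise terms cancel in the product $Z_+Z_-$. The simulation lemma follows from
these two facts and the AM--GM inequality. The other ingredients are known ideas,
which we prove in the form needed: the barrier induction of \cite{luo}, the
Gaussian mixture argument of \cite{pena,abbasi}, and the determinant potential of
\cite{dani,abbasi,kakade}.

Our \textbf{main contributions} are: 1) a self-contained proof of the theorem of
\cite{luo} that uses no cost-to-go function, stopping time, divergence chain rule
or covering net, and 2) a regret bound, from the same proof, that is smaller by a
factor of at least $\sqrt H$. As in the proof in \cite{luo}, the algorithm
analyzed is the exact optimistic rule. We make two dependences explicit that are
suppressed there: the safety probability is per episode, and unequal noise levels
enter the regret through their ratio. Section~\ref{sec:results} shows that the
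statement is false without these qualifications.

\section{Preliminaries}

\subsection{Dynamical System and Cost}

States lie in $\R^n$ and inputs in a set $\mathcal U$. An episode starts at a
fixed $x_0$ and evolves for $h=0,\dots,H-1$ by
\begin{equation}\label{eq:sys}
x_{h+1}=\hat f(x_h,u_h)+W^\star\phi(x_h,u_h)+\varepsilon_h,
\qquad \varepsilon_h\sim\mathcal N(0,\Sigma_\sigma),
\end{equation}
where each noise vector is independent of the past. The learner knows $\hat f$,
the feature map $\phi$ with values in $\R^r$, and
$\Sigma_\sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_n^2)$. It does not know
$W^\star\in\R^{n\times r}$. Write $\bar\sigma=\max_i\sigma_i$,
$\underline\sigma=\min_i\sigma_i>0$ and $\kappa=\bar\sigma/\underline\sigma$. The
symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm
of a matrix.

Given a cost $c\ge0$, let $C=\sum_{h<H}c(x_h,u_h)$. For a policy $\pi$ in a class
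$\Pi$, let $J^\pi(W)$ be the mean of $C$ when $u_h=\pi(x_h)$ and $W$ replaces
$W^\star$ in Eq.~\ref{eq:sys}. The symbol $\E$ always refers to the true system.

\begin{assumption}[Normalization]\label{ass:norm}
$\|W^\star\|\le C_1$, $\|\phi(x,u)\|\le B$ for all $x,u$, and $\E[C^2]\le V$
under every $\pi\in\Pi$.
\end{assumption}
These are the hypotheses of the result of \cite{kakade} that \cite{luo} invokes.
The bound in \cite{luo} corresponds to $V=H^2$, which holds when $c\in[0,1]$.

We use one identity repeatedly. Let $g_1,\dots,g_K$ be standard Gaussian vectors,
each independent of the past, and let each vector $a_k$ be determined before
$g_k$ is drawn. Then
\begin{equation}\label{eq:exp}
\E\exp\Big(\sum_k\big(a_k^\top g_k-\tfrac12\|a_k\|^2\big)\Big)=1.
\end{equation}
To see this, integrate out $g_K,\dots,g_1$ in turn. Each factor is positive and
has conditional mean one.

\subsection{Discrete-time Barrier Constraints}

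The safe set is $\{x:h^s(x)\ge0\}$, where $h^s$ is $L$-Lipschitz and
$h^s(x_0)\ge0$. Fix $\eta,\delta_s\in(0,1)$ and the noise margin
$\rho=\bar\sigma\sqrt{2n\ln(Hn/\delta_s)}$. Let $\Pi_W$ be the set of
$\pi\in\Pi$ that satisfy the CBF constraint under the model $W$:
\begin{equation}\label{eq:cbf}
h^s\big(\hat f(x,\pi(x))+W\phi(x,\pi(x))\big)-L\rho\ \ge\ (1-\eta)h^s(x)
\quad\text{for all }x.
\end{equation}

\subsection{Learning Objective}

The benchmark $\pi^\star$ is a minimizer of $J^\pi(W^\star)$ over
$\Pi_{W^\star}$, assumed to exist. The learner runs policies
$\pi^0,\dots,\pi^{T-1}$, visits the pairs $(x_h^t,u_h^t)$, and incurs
\[
\Reg=\sum_{t<T}\Big(\sum_{h<H}c(x_h^t,u_h^t)-J^{\pi^\star}(W^\star)\Big).
\]
We abbreviate $\phi_h^t=\phi(x_h^t,u_h^t)$.

\section{Algorithm and Analysis}

\subsection{Calibrated Model and Safety of One Episode}

Before the first episode, the learner receives $N$ transitions of the true system
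and forms from them a set of models $\Binit$. Fix $\delta\in(0,1)$. The following
is Assumption~2 of \cite{luo}, with its implied constant absorbed into $\epsilon$.
The shape of $\Binit$ will play no role.

\begin{assumption}[Calibration]\label{ass:cal}
With probability at least $1-\delta$, the set $\Binit$ contains $W^\star$, and
$\sup_{x,u}\|(W-W^\star)\phi(x,u)\|\le\epsilon$ for every $W\in\Binit$.
\end{assumption}

\begin{proposition}[Approximate Safety]\label{prop:safe}
Suppose that $\sup_{x,u}\|(W-W^\star)\phi(x,u)\|\le\epsilon$ and $\pi\in\Pi_W$.
With probability at least $1-\delta_s$, an episode of $\pi$ satisfies
$h^s(x_h)\ge-L\epsilon/\eta$ for all $0\le h\le H$.
\end{proposition}
Appendix~\ref{app:safe} gives the proof, which is the induction of \cite{luo}.

\subsection{Optimism-based Learning and Its Regret}

At the start of episode $t$, list all $N+tH$ transitions seen so far as
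$(x_k,u_k,x_k')$, with features $\phi_k$. For $\lambda>0$, the ridge estimate is
\[
\overline W_t=\sum_k\big(x_k'-\hat f(x_k,u_k)\big)\phi_k^\top\Sigma_t^{-1},
\qquad \Sigma_t=\lambda I+\sum_k\phi_k\phi_k^\top .
\]
For $t\le T$ the eigenvalues of $\Sigma_t$ lie between $\lambda$ and
$\lambda+B^2(N+TH)$, so
\begin{equation}\label{eq:gamma}
0\le\ln\det(\Sigma_t/\lambda)\le\gamma:=r\ln\big(1+B^2(N+TH)/\lambda\big).
\end{equation}
Put $\ell=n\ln5+\gamma+\ln(1/\delta)$ and
$\beta=\sqrt\lambda\,C_1+\bar\sigma\sqrt{8\ell}$. This is the confidence radius
of \cite{luo}, which is written there for $B=1$. Define
\[
\Ball_t=\Binit\cap\big\{W:\|(W-\overline W_t)\Sigma_t^{1/2}\|\le\beta\big\}.
\]
The algorithm \cite[Eq.~19]{luo} runs the policy $\pi^t$ given by
\begin{equation}\label{eq:opt}
(W_t,\pi^t)\in\argmin_{W\in\Ball_t,\ \pi\in\Pi_W}J^\pi(W).
\end{equation}
As in \cite{luo,kakade}, a planning oracle is assumed to return a minimizer,
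measurably in the history. If no pair is feasible, any policy in $\Pi$ may be
run.

\begin{proposition}[Confidence Region]\label{prop:conf}
For each fixed $t\le T$, with probability at least $1-\delta$,
\[
\|(\overline W_t-W^\star)\Sigma_t^{1/2}\|
\le\sqrt\lambda\,\|W^\star\|+\bar\sigma\sqrt{8\ell}\le\beta .
\]
\end{proposition}
Appendix~\ref{app:conf} proves this by integrating Eq.~\ref{eq:exp} and applying
Markov's inequality. We will not need the bound for all $t$ at once. The next
statement is the main step.

\begin{proposition}[Simulation by Reflection]\label{prop:sim}
Fix $\pi\in\Pi$ and a model $W$. Along an episode of $\pi$ in the true system, let
$a_h=\Sigma_\sigma^{-1/2}(W-W^\star)\phi(x_h,u_h)$ and $D=\sum_{h<H}\|a_h\|^2$.
Then
\[
J^\pi(W^\star)-J^\pi(W)\le2\sqrt{V\,\E\min\{3,D\}} .
\]
\end{proposition}
\begin{proof}
Let $g_h=\Sigma_\sigma^{-1/2}\varepsilon_h$ and
\[
Z_\pm=\exp\Big(\pm\sum_{h<H}a_h^\top g_h-\tfrac12D\Big).
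\]
Then $Z_+Z_-=e^{-D}$, and $\E Z_\pm=1$ by Eq.~\ref{eq:exp}. At step $h$, the
transition densities under $W$ and $W^\star$ have ratio
$\exp(\frac12\|g_h\|^2-\frac12\|g_h-a_h\|^2)$. The product of these ratios is
$Z_+$, so $J^\pi(W)=\E[CZ_+]$.

The AM--GM inequality for the three numbers $\sqrt{Z_+},\sqrt{Z_+},Z_-$ gives
\[
2\sqrt{Z_+}+Z_-\ \ge\ 3e^{-D/3}.
\]
Taking expectations, we obtain
\[
\E\big(1-\sqrt{Z_+}\big)^2=2-2\,\E\sqrt{Z_+}
\le3\,\E\big(1-e^{-D/3}\big)\le\E\min\{3,D\}.
\]
Finally, $C\ge0$ and $1-Z_+\le2(1-\sqrt{Z_+})$. By the Cauchy--Schwarz inequality,
\[
J^\pi(W^\star)-J^\pi(W)=\E[C(1-Z_+)]
\le2\,\E\big[C\big(1-\sqrt{Z_+}\big)\big]\le2\sqrt{V\,\E\min\{3,D\}},
\]
as claimed.\qed
\end{proof}

The corresponding lemma of \cite{kakade} has the right-hand side
$(HV\,\E\sum_h\min\{1,\|a_h\|^2\})^{1/2}$. Proposition~\ref{prop:sim} has no
factor $H$, and it truncates once per episode. Since $\Sigma_t$ is also updated
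once per episode, the resulting bounds telescope directly.

\begin{theorem}[Regret Bound and Safety]\label{thm:main}
Let Assumptions~\ref{ass:norm} and~\ref{ass:cal} hold, and run Eq.~\ref{eq:opt}
with $\lambda=\bar\sigma^2/C_1^2$.
\begin{enumerate}
\item[(a)] With $b=\beta/\underline\sigma=\kappa(1+\sqrt{8\ell})$,
\[
\E[\Reg]\le6b\sqrt{V\gamma T}+2\delta T\sqrt V .
\]
For $\delta\le T^{-1/2}$ this is
$\widetilde{\mathcal O}\big(\kappa\sqrt{Vr(r+n)T}\big)$.
\item[(b)] For every $t<T$, with probability at least $1-\delta_s-2\delta$, we
have $h^s(x_h^t)\ge-L\epsilon/\eta$ for all $0\le h\le H$. In particular, running
with $\delta_s=\delta=\alpha/T$ makes this hold for all $t$ and $h$ together with
probability at least $1-3\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathcal E_t$ be the event that calibration holds and $W^\star\in\Ball_t$.
It is determined before episode $t$. By Assumption~\ref{ass:cal} and
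Proposition~\ref{prop:conf}, it has probability at least $1-2\delta$. Write $\E_t$
for expectation given the history before episode $t$.

On $\mathcal E_t$ the pair $(W^\star,\pi^\star)$ is feasible in Eq.~\ref{eq:opt}.
Hence $W_t\in\Binit$ and $\pi^t\in\Pi_{W_t}$. Applying
Proposition~\ref{prop:safe} conditionally on the history gives the first claim of
(b), and a union bound gives the second.

For (a), on $\mathcal E_t$ we also have $J^{\pi^t}(W_t)\le J^{\pi^\star}(W^\star)$
and $\|(W_t-W^\star)\Sigma_t^{1/2}\|\le2\beta$. Let
\[
z_t=\sum_{h<H}\|\Sigma_t^{-1/2}\phi_h^t\|^2 .
\]
For the pair $(\pi^t,W_t)$, the variable $D$ of Proposition~\ref{prop:sim} is then
at most $4b^2z_t$. Since $b\ge1$,
\[
\min\{3,D\}\le4b^2\min\{1,z_t\}\le8b^2\ln(1+z_t).
\]
Outside $\mathcal E_t$ we use $J^{\pi^t}(W^\star)\le\sqrt V$ and $c\ge0$. As
$2\sqrt8\le6$, in both cases
\begin{equation}\label{eq:gap}
J^{\pi^t}(W^\star)-J^{\pi^\star}(W^\star)
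\le6b\sqrt{V\,\E_t\ln(1+z_t)}+\sqrt V\,\mathbf 1_{\mathcal E_t^c}.
\end{equation}
The matrix $A_t=\Sigma_t^{-1/2}(\Sigma_{t+1}-\Sigma_t)\Sigma_t^{-1/2}$ is positive
semidefinite with trace $z_t$. Therefore
\[
1+z_t=1+\tr A_t\le\det(I+A_t)=\det\Sigma_{t+1}/\det\Sigma_t ,
\]
and Eq.~\ref{eq:gamma} gives $\sum_{t<T}\ln(1+z_t)\le\gamma$. Now sum
Eq.~\ref{eq:gap} over $t$ and take expectations. The left side becomes
$\E[\Reg]$. By the Cauchy--Schwarz inequality,
$\E\sum_{t<T}\sqrt{\E_t\ln(1+z_t)}\le\sqrt{T\gamma}$, which proves (a).\qed
\end{proof}

Here $\widetilde{\mathcal O}$ hides only logarithms of $T$, $H$, $N$, $1/\delta$
and $BC_1/\bar\sigma$. The bound in \cite{luo} treats $\kappa$ as a constant, since
it is taken from \cite{kakade}, where $\kappa=1$. With that convention and $V=H^2$,
part (a) gives $\widetilde{\mathcal O}(H\sqrt{r(r+n)T})$. This implies the bound
$\widetilde{\mathcal O}(H\sqrt{Hr(r+n+H)T})$ of \cite[Theorem~2]{luo}.

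\begin{remark}
A learner can move $\kappa$ inside the logarithms. Let
$R=\bar\sigma\Sigma_\sigma^{-1/2}$. In the coordinates $Rx$ the noise is isotropic,
and $\|RW^\star\|\le\kappa C_1$. Form the regression ball in these coordinates,
with $\kappa C_1$ in place of $C_1$, and keep the same initial models and the same
admissible policies. The proof of (a) never uses the form of $\Pi_W$, so it applies
with $b=1+\sqrt{8\ell}$. The proof of (b) is unchanged.
\end{remark}

\section{Results on the Scope of the Theorem}\label{sec:results}

Two examples explain the qualifications in Theorem~\ref{thm:main}. They are not
used in its proof. Both have
\[
H=2,\quad r=1,\quad \phi\equiv1,\quad x_0=0,\quad N=0,\quad
C_1=\bar\sigma=\lambda=1,\quad \|W^\star\|=\tfrac14 .
\]
The initial ball of \cite{luo} is then $\Binit=\{W:\|W\|\le\frac14\}$, which is
calibrated with $\epsilon=\frac12$. Put $\Delta=1/(4\sqrt T)$. The middle bound in
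Proposition~\ref{prop:conf} equals $\beta-\frac34$, and
$\Delta\Sigma_t^{1/2}\le\Delta\sqrt{2T}<\frac34$ for $t<T$. So for each such $t$,
with probability at least $1-\delta$,
\begin{equation}\label{eq:slack}
\Ball_t\supseteq\Binit\cap\{W:\|W-W^\star\|\le\Delta\}.
\end{equation}

\subsection*{A Scalar System Near the Boundary}

Take $n=1$, $W^\star=\frac14$, $\hat f(x,u)=u$, $h^s(x)=x$, $L=1$ and
$\eta=\frac12$. Let $\Pi$ consist of the two policies $\pi_a(x)=x/2+\rho-a$ with
$a=\pm\frac14$. Then $\pi_a\in\Pi_W$ exactly when $W\ge a$.

Under either policy, $x_1^t\le\rho+\frac14+\varepsilon_0^t$. The variables
$\varepsilon_0^t$ are independent standard Gaussians. For fixed $\delta_s$ and any
constant $K$, the probability that $h^s(x_1^t)\ge-K$ for all $t<T$ thus tends to
zero as $T\to\infty$. The probability $1-O(\delta_s)$ in \cite{luo} must therefore
be read per episode, unless the margin grows with $T$. Part (b) covers both
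readings.

Algorithm~1 of \cite{luo} implements Eq.~\ref{eq:opt} approximately, by Thompson
sampling from a Gaussian restricted to $\Ball_t$. The regret bound does not extend
to this substitute. Let $c(x,u)=\mathbf 1\{u\ne\pi_{1/4}(x)\}$, so that
$\pi^\star=\pi_{1/4}$ has cost zero. When Eq.~\ref{eq:slack} holds, the sampled
model is almost surely below $\frac14$, and only $\pi_{-1/4}$ is admissible. The
expected regret is at least $2(1-\delta)T$.

\subsection*{A Planar System with Unequal Noise}

Take $n=2$, $\sigma_1=1$ and $\sigma_2=\Delta/2$, so that $\kappa=8\sqrt T$. Let
$\hat f=0$ and $W^\star=(0,\frac14)^\top$. Let $h^s$ be a constant large enough
that Eq.~\ref{eq:cbf} always holds. The policies are $u\equiv0$ and $u\equiv1$, and
the costs are
\[
c(x,0)=\tfrac14,\qquad c(x,1)=\mathbf 1\{x[2]>\tfrac14-\tfrac\Delta2\}.
\]
The first policy costs $\frac12$ under every model. With $\Phi$ the standard normal
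distribution function, the second costs $\Phi(1)>\frac56$ under $W^\star$, but only
$\Phi(-1)<\frac12$ under $(0,\frac14-\Delta)^\top$. Whenever Eq.~\ref{eq:slack}
holds, Eq.~\ref{eq:opt} selects the second policy. Hence
\[
\E[\Reg]\ge(1-\delta)T/3=(1-\delta)\,\kappa\sqrt T/24 .
\]
For the confidence ball of \cite{luo}, the factor $\kappa$ in part (a) cannot be
removed.

\section{Conclusion}

We have proved the regret and safety guarantee for optimistic learning under CBF
constraints from one Gaussian identity and elementary inequalities. Reflecting the
optimistic model in the true one handles a whole episode in a single step, which
shortens the analysis and improves its dependence on the horizon. The argument
relies on Gaussian noise and on exact optimistic planning. Relaxing either
requirement is left for future work.

\appendix
\section*{Appendix}

\section{Proof of Proposition~\ref{prop:safe}}\label{app:safe}

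A standard Gaussian $g$ with density $\varphi$ satisfies
$\Pr(|g|>s)=2\int_0^\infty\varphi(s+y)\,dy\le e^{-s^2/2}$ for $s\ge0$. So each of
the $Hn$ noise coordinates exceeds $\rho/\sqrt n$ in absolute value with
probability at most $\delta_s/(Hn)$. With probability at least $1-\delta_s$ none
does, and $\|\varepsilon_h\|\le\rho$ for all $h$.

On this event $x_{h+1}$ lies within $\epsilon+\rho$ of the prediction
$\hat f(x_h,u_h)+W\phi(x_h,u_h)$. The Lipschitz bound, which is needed only between
these two points, and Eq.~\ref{eq:cbf} give
\[
h^s(x_{h+1})\ge(1-\eta)h^s(x_h)-L\epsilon .
\]
If $h^s(x_h)\ge-L\epsilon/\eta$, the right side is at least $-L\epsilon/\eta$. Since
$h^s(x_0)\ge0$, the claim follows by induction.\qed

\section{Proof of Proposition~\ref{prop:conf}}\label{app:conf}

We use the method of mixtures \cite{pena,abbasi}. In place of a covering net we
average over directions, as is customary in PAC-Bayesian arguments \cite{catoni}.

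Let $\varepsilon_k$ be the noise in the $k$-th transition. Put
$S=\bar\sigma^{-1}\sum_k\varepsilon_k\phi_k^\top$ and $G=S\Sigma_t^{-1/2}$. The
formula for $\overline W_t$ gives
\[
(\overline W_t-W^\star)\Sigma_t^{1/2}=-\lambda W^\star\Sigma_t^{-1/2}+\bar\sigma G .
\]
The first term has norm at most $\sqrt\lambda\,\|W^\star\|$. It remains to show
that $\Pr(\|G\|^2>8\ell)\le\delta$.

Fix $\theta\in\R^r$ and $v\in\R^n$ with $\|v\|\le1$. Apply Eq.~\ref{eq:exp} with
$g_k=\Sigma_\sigma^{-1/2}\varepsilon_k$ and
$a_k=\bar\sigma^{-1}(\theta^\top\phi_k)\Sigma_\sigma^{1/2}v$. Here
$\sum_ka_k^\top g_k=v^\top S\theta$ and
$\sum_k\|a_k\|^2\le\theta^\top(\Sigma_t-\lambda I)\theta$, so
\[
\E\exp\big(v^\top S\theta-\tfrac12\theta^\top\Sigma_t\theta\big)
\le e^{-\lambda\|\theta\|^2/2}.
\]
Integrate both sides over $\theta\in\R^r$. Both integrals are Gaussian, and
Tonelli's theorem gives
\[
\E\big[(\det\Sigma_t)^{-1/2}\,e^{\|G^\top v\|^2/2}\big]\le\lambda^{-r/2}.
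\]
By Eq.~\ref{eq:gamma}, it follows that $\E\,e^{\|G^\top v\|^2/2}\le e^{\gamma/2}$.

Now average over $v$ uniform in the unit ball of $\R^n$. For each value of $G$
there is a unit vector $v_0$ with $\|G^\top v_0\|=\|G\|$. The ball of radius
$\frac14$ around $\frac34v_0$ lies in the unit ball and has a fraction $4^{-n}$ of
its volume. On this smaller ball, $\|G^\top v\|\ge\frac12\|G\|$. Therefore
\[
\E\,e^{\|G\|^2/8}\le4^ne^{\gamma/2}\le\delta e^{\ell},
\]
and Markov's inequality finishes the proof.\qed

\end{document}
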